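# Which Dependency Graphs Guarantee Sample-Efficient Average-Reward Learning in Factored MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every dependency graph, the worst-case cost of average-reward learning in a factored Markov decision process (MDP) in which any two rows of each conditional probability table overlap by at least $\beta$. The learner knows the graph, $\beta$ and the rewards, pays for actions but not for computation, and competes with all policies. Up to factors polynomial in the number of parameters and logarithmic in $t$, the minimax regret after $t$ actions is $\min\{t,\sqrt{\tau t}\}$, where $\tau$ is the lifetime of a percolation process on the graph. For $\beta$ below an absolute constant, we bound $\tau$ on both sides by exponentials of the *flow width* of the graph, evaluated at constant multiples of $\beta$. Flow width can be estimated in randomized polynomial time. It follows that a family of $n$-variable graphs of in-degree $O(\log n)$ guarantees learning in polynomially many actions for every fixed $\beta$ if and only if its flow width is $O(\log n)$ for every fixed $\beta$.

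## 1 Introduction

Kearns and Koller (1999) showed how to learn near-optimal behavior in an MDP whose transitions are given by a dynamic Bayesian network (DBN). Their DBN-E³ algorithm needs a number of actions polynomial in the number of parameters and, for average return, in the mixing time of the target policy. They pointed out that the mixing time can bring back the exponential dependence on the number $n$ of variables, and so they looked for structural conditions that keep it small. Their condition is that the strongly connected components of the dependency graph remain small after a node for the policy has been added.

This condition is sufficient, but it is restrictive. A policy that observes and influences every variable already creates a single component. It leaves open which graphs are really hard, and whether the difficulty belongs to the learning problem or to the analysis.

In this paper we settle both questions, using the same information that their bound uses: the dependency graph $D$, and a lower bound $\beta$ on the overlap between rows of the conditional probability tables (CPTs). There are three steps.

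First, we show that the worst-case number of actions needed for learning is, up to polynomial factors, the lifetime $\tau_\beta(D)$ of a percolation process on $D$. This holds for every $D$ and $\beta$, and places no restriction on the policy. Our learner is given $D$, $\beta$ and the rewards, and we do not bound its computation time.

Second, we determine the lifetime. Unroll a component of $D$ in time, delete each node with probability $\beta$, and count the disjoint paths that cross what remains. The largest expected count, over components, is the *flow width* $w_\beta(D)$. There is an absolute constant $C$ such that, for every graph and every $\beta$ below an absolute constant,

$$\tfrac14\, e^{\,w_{C\beta}(D)}\;\le\;\tau_\beta(D)\;\le\;10n^2\,(2/\beta)^{\,w_{\beta/2}(D)} .$$

Thus a lifetime that may be far too long to simulate is governed by a maximum flow problem of polynomial size. This gives a necessary and sufficient condition for polynomial learning.

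Third, we describe the graphs of small width when in-degrees are bounded. Component size is the right measure for symmetric graphs. For directed graphs it can overestimate the width exponentially. For small $\beta$, a component can have a small width only if a small set of vertices controls all of its long-lived feedback.

## 2 Preliminaries

A *DBN-MDP* has finite-valued state variables $X_1,\dots,X_n$, a finite set of actions, and a reward $R(\mathbf x)\in[0,1]$. Under action $a$, the next values of the variables are drawn independently, that of $X_i$ from the *row* $P_a(\cdot\mid \mathbf u_i)$ of its CPT, where $\mathbf u_i$ is the current setting of its parents. We write $\ell$ for the total number of CPT entries.

The *dependency graph* $D$ has an edge $j\to i$ when $X_j$ is a parent of $X_i$. One graph serves for all actions, and a CPT is free to ignore a parent. As in [Kearns and Koller, 1999], every vertex has a self-loop, which we count in its in-degree. A *component* always means a strongly connected component.

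**Definition 2.1:** For $0<\beta<1$, let $\mathcal M(D,\beta)$ be the class of DBN-MDPs with dependency graph $D$ such that, for every action $a$, every variable, and any two settings $\mathbf u,\mathbf u'$ of its parents,

$$\sum_x\min\{P_a(x\mid\mathbf u),\,P_a(x\mid\mathbf u')\}\ \ge\ \beta. \qquad ∎$$

This overlap is the coefficient of Boyen and Koller (1998). The condition holds, for example, if each variable is reset with probability $\beta$ at each step. It allows zero entries.

We will see that in this class the optimal asymptotic average return $U^*$ does not depend on the start state. A learner follows a single trajectory $\mathbf x_1,\mathbf x_2,\dots$, and its *regret* after $t$ actions is

$$\mathrm{Reg}(t)=tU^*-\mathbb E\sum_{j=1}^t R(\mathbf x_j).$$

The *mixing time* of a DBN without actions is the first time at which its distribution is within $1/4$ of stationarity in total variation, from every start state.

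The following process depends only on $D$ and $\beta$.

**Definition 2.2:** A *site* is a pair $(v,s)$ of a vertex and a time $s\ge1$. Each site is *closed* with probability $\beta$, independently, and otherwise *open*. A *crossing* of $[s,s']$ is a sequence of open sites $(v_s,s),\dots,(v_{s'},s')$ in which every $v_j\to v_{j+1}$ is an edge of $D$. Let $\zeta$ be the least $T\geq 1$ such that $[1,T]$ has no crossing. The *lifetime* of $D$ is $\tau_\beta(D)=\mathbb E\,\zeta$, and we put $q_\beta(D,T)=\Pr[\zeta\le T]$. ∎

Equivalently, let all vertices be infected at time 0, and let $v$ be infected at time $s$ if $(v,s)$ is open and some parent of $v$ was infected at time $s-1$. Then $\zeta$ is the time at which the infection dies out. We write $\tau$ for $\tau_\beta(D)$ when the meaning is clear.

Disjoint time intervals are independent, so $\Pr[\zeta>s+s']\le\Pr[\zeta>s]\Pr[\zeta>s']$. This gives

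$$\tau\le \frac{T}{q_\beta(D,T)}\qquad\text{and}\qquad\sum_{s\ge0}s\Pr[\zeta>s]\le\tau^2. \tag{1}$$

In the other direction, summing $\Pr[\zeta>T]$ over $T\geq 0$ shows that

$$\text{if } q_\beta(D,T)\le\eta T\text{ for all }T,\text{ then }\tau\ge 1/(2\eta). \tag{2}$$

Logarithms are natural.

## 3 Overview of the Original Mixing Bound

Kearns and Koller (hereafter KK) couple two copies of a DBN one component at a time. Once the earlier components agree, a component of size $g$ comes to agree in a single step with probability at least $\beta^g$. This gives a mixing time of $O(n\beta^{-g})$, where $g$ is the size of the largest component. A fixed policy is treated as an extra node, with edges from the variables it reads and to the variables it affects.

The argument gives something away in two places. It makes both copies follow the same policy, whereas for learning it is enough that they take the same actions. It also asks a whole component to agree at one instant, whereas disagreement can be blocked at a few places and left to fade elsewhere. Sections 4 and 5 remove these two losses and prove converses.

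Later regret bounds for factored MDPs are stated in terms of a horizon, a diameter or a span [Osband and Van Roy, 2014; Xu and Tewari, 2020; Rosenberg and Mansour, 2021]. They do not say which graphs make that quantity small. Qu *et al.* (2020) obtain average-reward guarantees for networks by assuming weak interactions, which we do not assume.

The process of Definition 2.2 is a discrete-time contact process. Its use as a comparison for other local chains is classical [Toom *et al.*, 1990]. In continuous time and on undirected graphs, Ganesh *et al.* (2005) give spectral conditions for fast extinction and isoperimetric conditions for slow extinction. Mountford *et al.* (2016) prove exponential survival on connected graphs of bounded degree when the infection rate is large enough, and Schapira and Valesin (2017) remove the degree bound at a polylogarithmic cost in the exponent. We know of no earlier two-sided estimate for arbitrary directed graphs.

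## 4 The Cost of Learning on a Given Graph

### 4.1 The Disagreement Lemma

We begin with the classical comparison, applied to two copies that share their actions.

**Lemma 4.1:** *Every $M\in\mathcal M(D,\beta)$ has a constant $U^*$ and a function $h$ with values in $[0,\tau]$ such that*

$$U^*+h(\mathbf x)=R(\mathbf x)+\max_a\sum_{\mathbf x'}P(\mathbf x'\mid\mathbf x,a)\,h(\mathbf x'). \tag{3}$$

*Moreover, the largest mixing time of a DBN in the class lies between $3\tau/4$ and $4\tau$.*

**Proof:** Run two copies of $M$ from $\mathbf x$ and $\mathbf y$ with a common sequence of actions, which may depend on the past. Update the variables independently, as follows. If the parents of $X_i$ agree in the two copies, give $X_i$ the same new value in both. Otherwise, write the two rows as $\beta\mu+(1-\beta)\nu$ and $\beta\mu+(1-\beta)\nu'$. Draw a common value from $\mu$ if the corresponding site is closed, and draw from $\nu$ and $\nu'$ if it is open. By induction, every variable on which the copies disagree is infected. The copies therefore coincide from time $\zeta$ on.

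Let $V_\gamma$ be the optimal value function with discount $\gamma$, and choose the actions optimally for the first copy. The second copy earns at most $V_\gamma(\mathbf y)$ in expectation, and its rewards differ from those of the first on at most $\zeta$ steps. Hence $V_\gamma(\mathbf x)-V_\gamma(\mathbf y)\le\tau$. Along a subsequence $\gamma\to1$, the bounded quantities $V_\gamma-\min V_\gamma$ and $(1-\gamma)\min V_\gamma$ converge to some $h$ and $U^*$, and the Bellman equation becomes (3). Summing (3) along a trajectory shows that $U^*$ is the optimal average return from every state.

For a DBN, the coupling and Markov's inequality bound the mixing time by $4\tau$. The infection process is itself a binary DBN in the class. Started with all vertices infected, its distance from stationarity at time $T$ is $\Pr[\zeta>T]$. By (1), its mixing time is at least $3\tau/4$. ∎

### 4.2 The Learning Algorithm

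Our algorithm is optimistic in the manner of Jaksch *et al.* (2010). It considers only models in $\mathcal M(D,\beta)$, so Lemma 4.1 applies to every model it uses. This plays the role of the span constraint of Bartlett and Tewari (2009). Square-root dependence on the span was obtained for unfactored MDPs by Zhang and Ji (2019), and our use of Hellinger distance follows Wang *et al.* (2025).

Fix the number $t$ of actions. Let $\Lambda=\log(2\ell t)$ and $d^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Call a model *plausible* if every row with $m$ entries that has been sampled $N\ge1$ times is within $3m\Lambda/N$ of its empirical distribution in $d^2$.

The algorithm works in episodes:

1. Choose a plausible model in $\mathcal M(D,\beta)$ whose optimal average return is within $1/t$ of the best among such models. If none is plausible, choose any model in the class.
2. Solve (3) for the chosen model, with $0\le h\le\tau$, and take maximizing actions.
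3. Start a new episode when some row is sampled for the first time, or when its count has doubled since the episode began.

**Lemma 4.2:** *In every $M\in\mathcal M(D,\beta)$, this algorithm has $\mathrm{Reg}(t)=O(\Lambda\sqrt{\tau\ell t})$.*

**Proof:** The empirical distribution $\hat p$ of $N$ samples from a distribution $p$ on $m$ points satisfies $\Pr[\mathrm{KL}(\hat p\,\|\,p)>z]\le(N+1)^me^{-Nz}$ [Cover and Thomas, 2006]. Since $d^2\le\mathrm{KL}$, a union bound over rows and counts shows that $M$ is plausible at all times with probability at least $1-1/t$.

At step $j$, let $P_j$ and $\tilde P_j$ be the next-state distributions in $M$ and in the chosen model, and let $(U_j,h_j)$ be the solution of (3) in use. Put

$$\delta_j=d(P_j,\tilde P_j),\qquad e_j=(\tilde P_j-P_j)h_j,\qquad \sigma_j^2=\mathrm{Var}_{P_j}(h_j).$$

The quantity $d^2$ is subadditive over product distributions. While $M$ is plausible, the triangle inequality and the doubling rule show that a row with $m$ entries and current count $N$ contributes $O(m\Lambda/\max\{1,N\})$ to $\delta_j^2$. Also $\delta_j^2\le2$ always. Summing over rows and counts gives

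$$\mathbb E\sum_j\delta_j^2\le B,\qquad B=O(\ell\Lambda^2).$$

There are $O(\ell\Lambda)$ episodes, and we take $B$ to bound their number too. If $\tau B>t$, the lemma follows from $\mathrm{Reg}(t)\le t$. So assume $\tau B\le t$.

Let $E=\mathbb E\sum_j|e_j|$ and $V=\mathbb E\sum_j\sigma_j^2$. Multiply the identity

$$\tilde P_j-P_j=2\sqrt{P_j}\,\Big(\sqrt{\tilde P_j}-\sqrt{P_j}\Big)+\Big(\sqrt{\tilde P_j}-\sqrt{P_j}\Big)^2$$

by $h_j-P_jh_j$ and sum over states. Cauchy–Schwarz gives $|e_j|\le2\sigma_j\delta_j+\tau\delta_j^2$, and a second application gives

$$E\le2\sqrt{VB}+\tau B. \tag{4}$$

Equation (3) for the chosen model reads

$$U_j-R(\mathbf x_j)=e_j+P_jh_j-h_j(\mathbf x_j). \tag{5}$$

In expectation we may replace $P_jh_j$ by $h_j(\mathbf x_{j+1})$, and the last two terms then telescope within each episode. Since $U_j\ge U^*-1/t$ while $M$ is plausible, we get $\mathrm{Reg}(t)\le2+E+\tau B$.

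To bound $V$, write

$$\sigma_j^2=\big[P_jh_j^2-h_j(\mathbf x_j)^2\big]+\big[h_j(\mathbf x_j)^2-(P_jh_j)^2\big].$$

The first bracket telescopes in the same way, to a total of at most $\tau^2B$. By (5), the second is at most $2\tau(1+|e_j|)$. So $V\le3\tau t+2\tau E$. Substituting into (4), and using $2\sqrt{2\tau BE}\le E/2+4\tau B$, yields $E\le4\sqrt{3\tau tB}+10\tau B$. As $\tau B\le\sqrt{\tau tB}$, the lemma follows. ∎

### 4.3 The Ignition Lemma

We now show that the dependence on $\tau$ is necessary on every graph. The construction adapts the two-state example of Jaksch *et al.* (2010). The rewarding state is replaced by a long-lived infection, and the learner must discover which action starts infections more often.

**Lemma 4.3:** *For every $D$, $\beta$ and $t$, there are two models in $\mathcal M(D,\beta)$, with binary variables, two actions, reward $R(\mathbf x)=\frac1n\sum_ix_i$ and start state $\mathbf 0$, such that every learner has*

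$$\mathrm{Reg}(t)\ \ge\ \frac{\min\{t,\sqrt{\tau t}\}}{128\,n^2}$$

*in one of them.*

**Proof:** Put $p=1/(8\tau)$ and $\epsilon=\frac12\min\{1,\sqrt{\tau/t}\}$. Let $\zeta_v$ be the extinction time when only $v$ is infected at time 0. Then $\zeta=\max_v\zeta_v$, so by (1),

$$\sum_v\sum_{s\ge0}(1-2p)^s\Pr[\zeta_v>s]\ \ge\ \sum_{s\ge0}(1-2ps)\Pr[\zeta>s]\ \ge\ \tau/2 .$$

Fix a vertex $v$ whose inner sum is at least $\tau/(2n)$.

In model $\theta\in\{1,2\}$, the variables follow the infection process, except that at each step an independent *ignition* may set $X_v$ to 1. An ignition has probability $(1+\epsilon)p$ under action $\theta$ and $p$ under the other action. With ignition probability $p'$, the two distinct rows for $X_v$ overlap by $p'+\beta(1-p')\ge\beta$. So both models are in the class.

Under the constant action $\theta$, with time counted from 0, define

$$h(\mathbf x)=\sum_{s\ge0}\big(\mathbb E_{\mathbf x}R(\mathbf x_s)-\mathbb E_{\mathbf 0}R(\mathbf x_s)\big).$$

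Using the same closed sites and ignitions for all start states shows that the series converges, that $h$ is increasing, and that $h(\mathbf 0)=0$. The function $h$ satisfies (3) with action $\theta$ in place of the maximum, and with $U^*=\lim_s\mathbb E_{\mathbf 0}R(\mathbf x_s)$. Since $h$ is increasing, action $\theta$ does attain the maximum.

Let $\mathbf e_v$ be the state in which only $X_v$ is 1. The copies started from $\mathbf e_v$ and $\mathbf 0$ differ at time $s$ whenever $\zeta_v>s$ and no ignition has occurred. Hence $h(\mathbf e_v)\ge\tau/(2n^2)$.

Now sum (3) along the learner's trajectory. The regret equals $\mathbb E\,h(\mathbf x_{t+1})\ge0$ plus the expected total amount by which the chosen actions fall short of the maximum. Each wrong action in state $\mathbf 0$ falls short by $\epsilon p\,h(\mathbf e_v)\ge\epsilon/(16n^2)$.

Under any policy, $\Pr[\mathbf x_j\ne\mathbf 0]\le2p\sum_s\Pr[\zeta_v>s]\le1/4$. The relative entropy between the trajectory laws of the two models is at most $2\epsilon^2pt\le1/16$, since each step reveals at most the outcome of one ignition trial. By Pinsker's inequality, the laws are within $1/4$ in total variation. So for every $j$,

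$$\Pr\nolimits_1[\mathbf x_j=\mathbf 0,\ a_j=2]+\Pr\nolimits_2[\mathbf x_j=\mathbf 0,\ a_j=1]\ \ge\ \tfrac34-\tfrac14 .$$

In one of the models, then, the learner takes the wrong action in state $\mathbf 0$ at least $t/4$ times in expectation. Its regret there is at least $\epsilon t/(64n^2)$. ∎

## 5 The Flow Width

It remains to find out how $\tau$ depends on the graph.

**Definition 5.1:** Let $\phi_\beta(D,T)$ be the expected maximum number of site-disjoint crossings of $[1,T]$. The *flow width* of $D$ is

$$w_\beta(D)=\max_\Gamma\ \phi_\beta\big(\Gamma,\,10|\Gamma|^2\big),$$

where $\Gamma$ ranges over the components of $D$. ∎

By Menger's theorem, $\phi_\beta(D,T)$ is also the expected minimum number of further sites that must be closed to destroy all crossings. Closures that occur by chance are free, and only the rest are counted. The width is nonincreasing in $\beta$ and is at most the size of the largest component.

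### 5.1 The Cut Lemma

Our first lemma says that the *typical* size of a minimum cut controls the probability of the *rare* event that no cut is needed. The first inequality is a sprinkling argument in the style of Aizenman *et al.* (1983). The second uses a one-sided form of the coupling of Marton (1996), and is related to the control by several points of Talagrand (1995).

**Lemma 5.2:** *For every $D$, $T$ and $\beta$, every $\lambda>0$, and every $\gamma<1$ with $\gamma\ge\beta(e^\lambda-1)/\lambda$,*

$$(\beta/2)^{\phi_{\beta/2}(D,T)}\ \le\ q_\beta(D,T)\ \le\ e^{-\lambda\phi_\gamma(D,T)} .$$

**Proof:** Close the sites in two rounds. In the first, use probability $\beta/2$. In the second, close each remaining site with probability $\beta/(2-\beta)\ge\beta/2$. If a minimum cut after the first round has $N$ sites, the second round closes all of them with probability at least $(\beta/2)^N$. Jensen's inequality gives the lower bound.

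For the upper bound, let $Q$ be the law of the set of closed sites at rate $\beta$, conditioned on there being no crossing of $[1,T]$. Its relative entropy from the unconditioned law is $\log(1/q_\beta(D,T))$.

Order the sites and attach independent uniform variables $Z_i\in[0,1]$ to them. Build a set $Y$ with law $Q$ by including site $i$ when $Z_i\le y_i$, where $y_i$ is its conditional probability under $Q$ given the earlier sites. Build a second set $Y'$ by including site $i$ when $Z_i\le\gamma$. Then $Y'$ is a sample of closed sites at rate $\gamma$, and closing $Y\setminus Y'$ as well destroys all its crossings. Hence

$$\phi_\gamma(D,T)\le\mathbb E\sum_i(y_i-\gamma)_+ .$$

By the variational formula for relative entropy, the divergence between Bernoulli distributions satisfies

$$\mathrm{kl}(y\,\|\,\beta)\ \ge\ \lambda y-\log\big(1+\beta(e^\lambda-1)\big)\ \ge\ \lambda(y-\gamma).$$

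It is also nonnegative. So $\lambda\phi_\gamma(D,T)\le\mathbb E\sum_i\mathrm{kl}(y_i\,\|\,\beta)$, and by the chain rule the right side equals $\log(1/q_\beta(D,T))$. ∎

### 5.2 The Splicing Lemma

The Cut Lemma shows that a graph of large width is very unlikely to lose its infection quickly. This does not yet bound the lifetime, since the infection might weaken gradually over a long period. We rule this out inside a component by joining short crossings into long ones.

We first connect two prescribed sites. The proof uses the contour method for oriented percolation [Toom *et al.*, 1990]. From now on, $\beta_*\le e^{-30}$ is an absolute constant, small enough for the contour sums in Lemmas 5.3 and 6.2.

**Lemma 5.3:** *Let $\Gamma$ be strongly connected, let $\Delta$ be the larger of 1 and its diameter, and let $\beta\le\beta_*$. For any vertices $u,v$ and any time $s$, there is a crossing from $(u,s)$ to $(v,s+4\Delta)$ with probability at least $1-\beta^{1/30}$.*

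**Proof:** A direct route might arrive early and be unable to wait, so we take a detour. Choose vertices $a,b$ at distance $\Delta$, and follow shortest paths from $u$ to $a$, from $a$ to $b$, and from $b$ to $v$. (If $\Gamma$ has one vertex, follow its loop once.) This is a walk $v_0,\dots,v_L$ with $\Delta\le L\le3\Delta$ in which no vertex occurs more than three times. Put $L'=4\Delta-L$, which also lies in $[\Delta,3\Delta]$.

Map the point $(i,j)$ of the grid $\{0,\dots,L\}\times\{0,\dots,L'\}$ to the site $(v_i,s+i+j)$. Each site has at most three preimages. An open path of rightward and upward steps from $(0,0)$ to $(L,L')$ gives the desired crossing.

Suppose that $(0,0)$ is open, but the set $S$ of points reachable from it omits $(L,L')$. Let $S'$ be the connected piece of the complement of $S$ that contains $(L,L')$. By planar duality, the boundary between $S$ and $S'$ is a self-avoiding dual path, which we call a contour. It runs from the bottom or right side of the rectangle to the left or top side, with $S$ on its left. Each of its upward or leftward steps has a closed point on its right.

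Let the contour have length $m\ge2$. If it joins bottom to left, or right to top, then at least half of its steps go up or left. If it joins bottom to top, its upward steps outnumber its downward steps by $L'+1$, while its rightward steps outnumber its leftward steps by at most $L\le3L'$. So at least a fifth of its steps go up or left. The remaining case is symmetric. A point serves at most two such steps, so the contour requires at least $m/30$ specified sites to be closed.

A contour of length $m$ has at most $6m$ possible starting points. Indeed, it either starts within distance $m$ of one of the two corners, or joins opposite sides, in which case $L,L'\le3m$. The probability of failure is therefore at most

$$\beta+\sum_{m\ge2}6m\,3^m\beta^{m/30}\ \le\ \beta^{1/30}. \qquad ∎$$

Knowing where a crossing runs changes the distribution of the sites around it. We avoid this by taking crossings and connections from independent sources of randomness.

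**Lemma 5.4:** *Let $\Gamma$ and $\Delta$ be as above, let $\beta=\beta_1\beta_2$ with $\beta_1<1$ and $\beta_2\le\beta_*$, and let $r\ge1$ be an integer. Then*

$$\tau_\beta(\Gamma)\ \ge\ \frac1{2\big(q_{\beta_1}(\Gamma,10\Delta r)+\beta_2^{\,r/30}\big)} .$$

**Proof:** Take two independent layers of closed sites, at rates $\beta_1$ and $\beta_2$. Declaring a site closed when it is closed in both layers gives rate $\beta$.

Put $T=5\Delta r$. For each $j\ge0$, use the first layer alone to select a crossing $\pi_j$ of $[jT+1,(j+2)T]$. One exists except with probability $q_{\beta_1}(\Gamma,2T)$.

The crossings $\pi_j$ and $\pi_{j+1}$ share $T$ time steps. Divide these into $r$ slots of $5\Delta$ steps. In each slot, try to connect the site of $\pi_j$ at the start of the slot to the site of $\pi_{j+1}$ that comes $4\Delta$ steps later, using the second layer alone. Given the first layer, the attempts are independent. By Lemma 5.3, they all fail with probability at most $\beta_2^{\,r/30}$.

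If $\pi_0,\dots,\pi_{N-1}$ exist and each is connected to the next, then $[1,(N+1)T]$ has a crossing. In particular,

$$q_\beta(\Gamma,N)\le N\big(q_{\beta_1}(\Gamma,2T)+\beta_2^{\,r/30}\big)$$

for every $N$, and (2) completes the proof. ∎

### 5.3 Putting It All Together

To bound the lifetime from above, take the components in topological order. Once all earlier components are free of infection, they stay free. The next component $\Gamma$ then loses its infection in any interval that has no crossing inside $\Gamma$. By (1) and the Cut Lemma, this takes expected time at most $10|\Gamma|^2(2/\beta)^{w_{\beta/2}(D)}$. We sum this over the components.

To bound the lifetime from below, let $\beta\le\beta_*^2$ and let $\Gamma$ be a component with $g$ vertices. Clearly $\tau_\beta(D)\ge\tau_\beta(\Gamma)$. Apply the Splicing Lemma with $r=g$, and note that $10\Delta r\le10g^2$. Write $\phi=\phi_\gamma(\Gamma,10g^2)$, so that $\phi\le g$, and apply the Cut Lemma at rate $\beta_1$. We use two choices of parameters.

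- With $\beta_2=\beta_*$, $\beta_1=\beta/\beta_*$, $\lambda=1$ and $\gamma=2\beta_1$, both terms in the denominator are at most $e^{-\phi}$.
- With $\beta_1=\beta_2=\sqrt\beta$, $\lambda=\frac14\log(1/\beta)$ and $\gamma=\beta^{1/4}$, both terms are at most $\beta^{\phi/60}$.

Maximizing over components and recalling Section 4, we obtain our main result.

**Theorem 5.5:** *(Main Theorem) Let $D$ be any dependency graph on $n$ variables, let $0<\beta<1$, and let $\tau=\tau_\beta(D)$.*

- *(Learning) There is an algorithm that, given $D$, $\beta$, the reward function and $t$, has regret $O(\sqrt{\tau\ell t}\,\log(2\ell t))$ in every model in $\mathcal M(D,\beta)$ with $\ell$ CPT entries. Every algorithm has regret at least $\min\{t,\sqrt{\tau t}\}/(128n^2)$ in some model in this class with binary variables and two actions.*

- *(Mixing) The largest mixing time of a DBN in the class is between $3\tau/4$ and $4\tau$.*

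- *(Width) We always have $\tau\le10n^2(2/\beta)^{w_{\beta/2}(D)}$. If $\beta\le\beta_*^2$, then also*

$$\tau\ \ge\ \tfrac14\exp\big(w_{2\beta/\beta_*}(D)\big)\qquad\text{and}\qquad\tau\ \ge\ \tfrac14\,(1/\beta)^{\,w_{\beta^{1/4}}(D)/60}.$$

The changes in $\beta$ disappear when we ask for a guarantee at every noise level.

**Corollary 5.6:** *For a family of dependency graphs of in-degree $O(\log n)$, the following are equivalent. The constants and polynomials may depend on $\beta$.*

1. *For every fixed $\beta$, the flow width is $O(\log n)$.*
2. *For every fixed $\beta$, all DBNs on these graphs with overlap at least $\beta$ mix in time polynomial in $n$.*
3. *For every fixed $\beta$, some learner achieves expected average return at least $U^*-\epsilon$ over a run of length polynomial in $\ell$ and $1/\epsilon$, for all $\epsilon>0$ and all DBN-MDPs on these graphs with overlap at least $\beta$.*

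**Proof:** We show that each statement is equivalent to $\tau_\beta$ being polynomial in $n$ for every $\beta$. For the first two, this follows from the theorem and the monotonicity of $w_\beta$. If $\tau_\beta$ is polynomial, the regret bound gives the third statement.

Conversely, the models of Lemma 4.3 have polynomially many parameters, by the bound on in-degree. For $\epsilon=1/(256n^2)$, that lemma shows that regret at most $\epsilon t$ requires $t\ge4\tau_\beta$. ∎

Some remarks:

- One sample of the flow is a maximum flow computation on at most $10n^3$ sites, and its value lies in $[0,n]$. Averaging $O(n^2\log n)$ samples for each component gives $w_\beta(D)$ to within 1 with high probability.
- The graph contains no action node. The optimal policy may read and affect all variables.
- Equation (3) shows that the optimal average return over $T$ steps is at least $U^*-\tau/T$ from every state. So a finite-horizon learner such as DBN-E³, given an exact planner, may use $T=\lceil\tau/\epsilon\rceil$ in place of a mixing time.

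## 6 Width Bounds for Particular Graphs

We now relate width and lifetime to more familiar features of a graph. The first bound replaces the size of a component by the number of its vertices that can carry circulating information at once. The same quantity governs the number of periodic points of deterministic networks [Gadouleau, 2018].

**Theorem 6.1:** *Let $D$ have in-degree at most $k$. Let $\nu$ be the largest number of vertices of one component that can be covered by disjoint cycles of length at least two. Then $w_\beta(D)\le C_{k,\beta}(1+\nu)$, where $C_{k,\beta}$ depends only on $k$ and $\beta$.*

**Proof:** Take a component with $g$ vertices and let $T=10g^2$. Choose $a\in(0,1)$ so that $(ek/a)^a\le e^{\beta/2}$. We may assume $g\ge1/a$, since the flow is at most $g$.

Call a step a *move* if it does not use a self-loop. At most $g(ek/a)^{aT}$ walks on $T$ sites make at most $aT$ moves, and each is open with probability at most $e^{-\beta T}$. So every crossing makes more than $aT$ moves, except with probability $ge^{-\beta T/2}$. The exceptional event contributes at most $g^2e^{-5\beta g^2}\le1/\beta$ to the expected flow.

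Outside that event, take $N$ disjoint crossings. The moves of each decompose into simple cycles and a simple path with fewer than $g$ edges. Give each of these cycles weight $1/T$. Because the crossings are disjoint, this is a circulation with load at most 1 at every vertex. Its total load is at least $N(aT-g)/T\ge Na/2$. Circulations with unit vertex capacities form an integral polytope, whose integer points are unions of disjoint cycles. Hence $N\le2\nu/a$. ∎

For example, take a complete binary tree directed away from its root. Let its leaves also be the leaves of a complete binary tree directed towards its root, and add an edge from the second root to the first. We call this the *diamond*. It describes a system that repeatedly distributes a signal and aggregates the responses.

The diamond is strongly connected, so the KK bound is exponential in $n$. But all its cycles other than self-loops pass through the roots, so $\nu=O(\log n)$. For each fixed $\beta$, every DBN-MDP on it with overlap at least $\beta$ can be learned in polynomially many actions.

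In the other direction, the classical contour argument applies to any closed walk that does not revisit vertices too often.

**Lemma 6.2:** *Suppose that $D$ has a closed walk of length $L\ge2$ that visits no vertex more than $b$ times, and that $\beta\le\beta_*^{\,b}$. Then $q_\beta(D,T)\le T\beta^{L/(4b)}$ for all $T$, and so $\tau_\beta(D)\ge\frac12\beta^{-L/(4b)}$.*

**Proof:** Extend the walk periodically to $(v_i)_{i\in\mathbb Z}$, and map $(i,j)$ to $(v_i,i+j)$. This map is defined on the cylinder $\mathbb Z^2/(L,-L)\mathbb Z$, where it is at most $b$-to-one. Regard all points with $i+j\le0$ as reached.

If $[1,T]$ has no crossing, the reached set is bounded above by a self-avoiding contour that winds once around the cylinder. Its displacement is $(-L,L)$, so its length $m$ is at least $2L$, and at least half of its steps go up or left. As in Lemma 5.3, it requires at least $m/(4b)$ closed sites. We may start it at an upward or leftward step, for which there are at most $2LT\le mT$ choices. Thus

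$$q_\beta(D,T)\ \le\ T\sum_{m\ge2L}m\,3^m\beta^{m/(4b)}\ \le\ T\beta^{L/(4b)} .$$

The bound on the lifetime follows from (2). ∎

Suppose that every vertex has equal in-degree and out-degree, both at most $k$. This includes all symmetric graphs of bounded degree. An Euler circuit of a component of size $g\geq 2$ then gives $\tau_\beta\ge\frac12\beta^{-g/(4k)}$ for $\beta\le\beta_*^k$. For these graphs, the conditions of Corollary 5.6 hold exactly when all components have size $O(\log n)$.

In the diamond, a single vertex controls all feedback. The next theorem shows that, up to polynomial factors in the exponent, a small controlling set is the only possible reason for a short lifetime.

**Theorem 6.3:** *Let $\Gamma$ be strongly connected, with $g$ vertices and in-degree at most $k$, where $k\ge2$.*

- *For every $\beta$ and every vertex set $F$, we have $\tau_\beta(\Gamma)\le2s\,\beta^{-s|F|}$, where $s=\lceil2\tau_\beta(\Gamma-F)\rceil$.*
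- *Suppose that $\beta'=\beta/\beta_*$ is at most $\min\{\beta_*^2,k^{-16}\}$, and that $\tau_\beta(\Gamma)\le e^r$ for an integer $r\ge\max\{1,\log g\}$. Then there is a set $F$ of $O(r^3)$ vertices with $\tau_{\beta'}(\Gamma-F)=O(r^4)$.*

**Proof:** For the first part, all sites of $F$ are closed throughout $[1,s]$ with probability $\beta^{s|F|}$. Independently, $\Gamma-F$ has no crossing of $[1,s]$ with probability at least $1/2$. Now apply (1).

For the second part, note that any simple path in a strongly connected graph extends to a closed walk that visits each vertex at most twice. By Lemma 6.2 and the assumed bound on the lifetime, every simple path in $\Gamma$ has at most $r$ edges. In particular, $\Delta\le r$.

Put $T=10r(r+3)$, and call a strongly connected subgraph $\Gamma'$ *durable* if $q_{\beta'}(\Gamma',T)\le1/e$. There cannot be $r+3$ disjoint durable subgraphs. If there were, independence would give $q_{\beta'}(\Gamma,T)\le e^{-(r+3)}$. The Splicing Lemma, with $\beta_2=\beta_*$ and $r+3$ slots, would then give $\tau_\beta(\Gamma)\ge e^{r+3}/4>e^r$.

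Every strongly connected subgraph with at least $T$ vertices is durable. Its diameter is at least $\log_kT$, so Lemma 6.2 bounds its extinction probability by $T(\beta')^{(\log_kT)/8}\le1/T$. Any such subgraph can be built from one vertex by adding directed ears, each with at most $r+1$ new vertices. Stopping once there are $T$ vertices, we see that every durable subgraph contains a durable subgraph with at most $2T$ vertices.

Let $F$ be the union of a maximal disjoint family of durable subgraphs with at most $2T$ vertices each. Then $|F|\le2T(r+2)=O(r^3)$, and no component of $\Gamma-F$ is durable.

Define the *level* of a component of $\Gamma-F$ as the length of the longest chain of components ending in it. There are at most $r+1$ levels. Once the earlier levels are free of infection, each component of the next level loses its infection with probability at least $1/e$ in every $T$ steps. The whole level therefore does so in expected time $O(T\log(2g))$. Summing over the levels gives $O(r^4)$. ∎

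Finally, one might hope to replace flow width by a parameter that does not involve $\beta$, as treewidth does not involve the numbers in a Bayesian network. No such parameter can determine $\log\tau$, even up to polylogarithmic factors and constants that depend on $\beta$.

**Theorem 6.4:** *For every $\beta\in(0,1)$ and $\epsilon>0$, there are a constant $\beta'>0$ and arbitrarily large strongly connected graphs of in-degree at most 3 with*

$$\log\tau_\beta=O(n^\epsilon)\qquad\text{and}\qquad\log\tau_{\beta'}=\Omega(n/\log n).$$

**Proof:** Take a diamond with $N$ leaves. Attach to each leaf its own directed cycle through that leaf, of length $L=\lfloor\epsilon\log N/(2\log(1/\beta))\rfloor$. Then $n=\Theta(N\log N)$.

Deleting a root leaves $O(\log N)$ levels of components, each of size at most $L$. Each of these is entirely closed in a given step with probability at least $\beta^L\ge N^{-\epsilon/2}$. The remaining graph thus has lifetime $O(N^{\epsilon/2}\log^2N)$, and the first part of Theorem 6.3 gives the upper bound.

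Now choose a constant $\gamma\le\beta_*$ such that $\gamma^{L/4}\le n^{-3}$ for large $N$. By Lemma 6.2, at rate $\gamma$ each attached cycle has a crossing of $[1,10n^2]$ with probability at least $1/2$. The cycles are disjoint, so $w_\gamma\ge N/2$. The Main Theorem with $\beta'=\gamma\beta_*/2$ gives the lower bound. ∎

## 7 Conclusions

A dependency graph together with an overlap coefficient determines the worst-case cost of average-reward learning, up to polynomial factors. For small $\beta$, the feature of the graph that matters is the number of disjoint streams of information that one component can keep in circulation under noise. Component size is an upper bound on this number, and it can be exponentially too large.

Several problems remain. Our results count actions, and the optimistic planning step of Section 4.2 is not claimed to be efficient. The lower bounds in terms of flow width need $\beta$ below a constant that we have not optimized. Our hard instances also use zero and very small CPT entries. If all entries must exceed a fixed constant, the upper bounds still apply, but matching them on every directed graph would seem to require error correction of the kind developed by Gács (2001). We do not know whether flow width remains the right criterion in that setting.

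## References

[Aizenman *et al.*, 1983] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. *Communications in Mathematical Physics*, 92, 1983.

[Bartlett and Tewari, 2009] P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *Proc. UAI*, 2009.

[Boyen and Koller, 1998] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proc. UAI*, 1998.

[Cover and Thomas, 2006] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition, Chapter 11. Wiley, 2006.

[Gács, 2001] P. Gács. Reliable cellular automata with self-organization. *Journal of Statistical Physics*, 103, 2001.

[Gadouleau, 2018] M. Gadouleau. On the rank and periodic rank of finite dynamical systems. *Electronic Journal of Combinatorics*, 25, 2018.

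[Ganesh *et al.*, 2005] A. Ganesh, L. Massoulié, and D. Towsley. The effect of network topology on the spread of epidemics. In *Proc. INFOCOM*, 2005.

[Jaksch *et al.*, 2010] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

[Kearns and Koller, 1999] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *Proc. IJCAI*, 1999.

[Marton, 1996] K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 24, 1996.

[Mountford *et al.*, 2016] T. Mountford, J.-C. Mourrat, D. Valesin, and Q. Yao. Exponential extinction time of the contact process on finite graphs. *Stochastic Processes and their Applications*, 126, 2016.

[Osband and Van Roy, 2014] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *Proc. NIPS*, 2014.

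[Qu *et al.*, 2020] G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. In *Proc. NeurIPS*, 2020.

[Rosenberg and Mansour, 2021] A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *Proc. NeurIPS*, 2021.

[Schapira and Valesin, 2017] B. Schapira and D. Valesin. Extinction time for the contact process on general graphs. *Probability Theory and Related Fields*, 169, 2017.

[Talagrand, 1995] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

[Toom *et al.*, 1990] A. L. Toom, N. B. Vasilyev, O. N. Stavskaya, L. G. Mityushin, G. L. Kurdyumov, and S. A. Pirogov. Discrete local Markov systems. In *Stochastic Cellular Systems: Ergodicity, Memory, Morphogenesis*. Manchester University Press, 1990.

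[Wang *et al.*, 2025] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. In *Proc. ICLR*, 2025.

[Xu and Tewari, 2020] Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. In *Proc. NeurIPS*, 2020.

[Zhang and Ji, 2019] Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In *Proc. NeurIPS*, 2019.
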